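\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\br}{br}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Short Proof of the Exact Phase Transition for Block Models\\ with Three and Four Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

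\begin{abstract}
Mossel, Sly and Sohn proved that in the sparse block model with $q=3$ or $q=4$ communities and large average degree, detection is impossible at and below the Kesten--Stigum bound. We give a short, self-contained proof of their theorem. It treats both values of $q$ and both signs of the interaction together, and it uses no computer calculation.

The proof rests on one subadditivity inequality for the broadcast process, valid at every vertex of every tree when the second eigenvalue of the channel is small. The inequality also gives their nonreconstruction theorem for Galton--Watson trees with no assumption on the offspring distribution other than on its mean, and extends it to arbitrary trees.
\end{abstract}

\section{Introduction}

This paper concerns the threshold for detecting communities in a random graph of constant average degree. The model is the following.

\begin{defn}(\textit{The stochastic block model})
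Fix $q\ge 2$ and $a,b>0$. To sample $G\sim\GG(n,q,\frac an,\frac bn)$, give the vertices $v\in[n]$ independent uniform colors $\sig_v\in[q]$. Then join each pair of vertices independently, with probability $a/n$ if their colors agree and $b/n$ if they differ.
\end{defn}

The average degree and the second eigenvalue of the model are
\begin{equation}\label{eq:dla}
d=\frac{a+(q-1)b}{q},\qquad \la=\frac{a-b}{a+(q-1)b}.
\end{equation}
Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ11} predicted that the colors can be estimated efficiently, and better than by guessing, exactly when $d\la^2>1$. The curve $d\la^2=1$ is the \textit{Kesten--Stigum} (KS) bound \cite{KS66}. Efficient algorithms above the bound were found in \cite{Mas14,MNS18} for $q=2$ and in \cite{AS18} for all $q$. For $q=2$, no estimator of any kind succeeds when $d\la^2\le1$ \cite{MNS15}.

Mossel, Sly and Sohn \cite{MSS25} proved the same impossibility for $q=3,4$ and large $d$, building on Sly's work on regular trees \cite{Sly11}. Their proof expands a recursion on the tree to third order near its trivial fixed point, with exact coefficients. Away from that point it uses a central limit theorem and an inequality for a Gaussian integral, which is verified by computer. It then couples the graph to about $n^{1/5}$ independent trees.

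Two recent preprints of OpenAI remove the degree restriction on regular and Poisson trees for $q=3$ \cite{OAI26a} and for $q=4$, $\la\ge0$ \cite{OAI26b}. Apart from the case $q=3$, $\la\ge 0$, those proofs rely on computer-verified certificates, and \cite{OAI26a} uses \cite{MSS25} to pass to the graph. For $q=4$ and $\la<0$, where a degree restriction is necessary \cite{AS18}, we know of no proof other than the original one.

\subsection{Main result for the block model}

Our purpose is to prove the main theorem of \cite{MSS25} by hand and in a few pages.

\begin{thm}[{\cite[Theorem 1.5 and Corollary 1.6]{MSS25}}]\label{thm:SBM}
There is a universal constant $d_0$ with the following property. Let $q\in\{3,4\}$, $d\ge d_0$ and $d\la^2\le1$, and let $G\sim\GG(n,q,\frac an,\frac bn)$. Then detection is impossible: every estimator $\hat\sig=\hat\sig(G)\in[q]^n$ satisfies
\begin{equation}\label{eq:overlap}
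\lim_{n\to\infty}\frac1n\,\E\Big[\max_{\Gamma\in S_q}\big|\{v:\hat\sig_v=\Gamma(\sig_v)\}\big|\Big]=\frac1q .
\end{equation}
Moreover, for fixed vertices $v\ne v'$ and every color $i$,
\begin{equation}\label{eq:twopoint}
\P(\sig_v=i\mid G,\sig_{v'}=1)\longrightarrow \frac1q\quad\text{in probability.}
\end{equation}
\end{thm}

\subsection{Main result for the broadcast model}

As in \cite{MNS15,MSS25}, the theorem is deduced from a statement about trees. All our trees are rooted and locally finite, and $|v|$ denotes the depth of a vertex $v$.

\begin{defn}(\textit{The broadcast model and nonreconstruction})
The root $\rho$ of a tree $T$ receives a uniform color $\sig_\rho\in[q]$. Each child of a vertex of color $i$ independently receives color $j$ with probability
\[
K(i,j)=\la\one\{i=j\}+\frac{1-\la}{q}.
\]
Let $\sig(\ell)$ be the colors at depth $\ell$, and let $\nu_\ell^i$ be the law of $\sig(\ell)$ given $\sig_\rho=i$. There is \textit{nonreconstruction} on $T$ if $d_{\rm TV}(\nu_\ell^i,\nu_\ell^j)\to0$ as $\ell\to\infty$ for all $i,j$.
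\end{defn}

A \textit{cutset} is a finite set of vertices that meets every infinite path from the root.

\begin{thm}\label{thm:tree}
There is a universal constant $\la_0>0$ such that, for $q\in\{3,4\}$ and $|\la|\le\la_0$, there is nonreconstruction
\begin{enumerate}
\item[(a)] almost surely on a Galton--Watson tree with any offspring distribution whose mean $d$ satisfies $d\la^2\le1$;
\item[(b)] on every tree with $\inf_\Pi\sum_{v\in\Pi}\la^{2|v|}=0$, where the infimum is over cutsets.
\end{enumerate}
\end{thm}

If $d\ge\la_0^{-2}$ and $d\la^2\le1$, then $|\la|\le\la_0$. So part (a) contains \cite[Theorem 1.12]{MSS25}, without the tail and tightness assumptions made there.

The condition in (b) holds if $\br(T)\la^2<1$, where $\br(T)$ is the branching number \cite{Lyo90}. Since there is reconstruction when $\br(T)\la^2>1$ \cite{MP03}, the KS bound is sharp on general trees for $|\la|\le\la_0$. This extension was proposed as an open problem in \cite{MSS25}. It was known for $q=2$ \cite{EKPS00}. For $q=4$, $\la>0$ and trees of bounded degree, \cite{OAI26c} derives a finer capacity criterion from the certificates of \cite{OAI26b}.

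\medskip
\noindent\textit{Scope and open problems.} Like \cite{MSS25}, we do not compute $d_0$. We also do not reprove the complementary result \cite[Theorem 1.13]{MSS25}, which gives regimes where the KS bound is not sharp. For $q=4$ and $\la<0$, it would be interesting to reach the critical degree $d^\star\approx22.27$ predicted in \cite{RSZ19}.

\section{Proof overview}\label{sec:overview}

This section states the two propositions on which the paper rests and deduces the theorems from them.

\subsection{From the broadcast process to the block model}

\begin{prop}\label{prop:graph}
Let $q\ge2$ and $a,b>0$, and define $d,\la$ by \eqref{eq:dla}. If there is nonreconstruction almost surely on the Poisson$(d)$ Galton--Watson tree, then \eqref{eq:overlap} and \eqref{eq:twopoint} hold.
\end{prop}

This reduction is due to \cite[Theorem 2.1]{MSS25}. In Section~\ref{sec:graph} we prove it from a single neighborhood of fixed radius, adapting the argument given for $q=2$ in \cite{MNS15}.

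\begin{proof}[Proof of Theorem~\ref{thm:SBM}]
Take $d_0=\la_0^{-2}$ and combine Theorem~\ref{thm:tree}(a) with Proposition~\ref{prop:graph}.
\end{proof}

\subsection{Analysis of the broadcast model}

Let $\Delta\subset\R^q$ be the probability simplex, $\uu=(\frac1q,\dots,\frac1q)$ its center, and $|\cdot|$ the Euclidean norm. For a random vector $\xi\in\R^q$ with $|\xi|\le1$, put
\begin{equation}\label{eq:xw}
x(\xi)=\E|\xi|^2,\qquad w(\xi)=\Big|\E\sum_i\xi_i^3\Big|+\E|\xi|^4,\qquad\text{so that}\qquad x(\xi)^2\le w(\xi)\le 2x(\xi).
\end{equation}
For a fixed tree $T$, let $X=\P(\sig_\rho=\cdot\mid\sig(\ell))\in\Delta$ be the posterior of the root. Its coordinates are exchangeable, by the symmetry between colors. Define
\[
x_\ell(T)=x(X-\uu),\qquad w_\ell(T)=w(X-\uu).
\]
The number $x_\ell(T)$ is the \textit{magnetization} of \cite{Sly11,MSS25}. Bayes' rule gives $d_{\rm TV}(\nu^i_\ell,\nu^j_\ell)=\frac q2\E|X_i-X_j|$, so nonreconstruction is equivalent to $x_\ell(T)\to0$.

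We add a small correction to the magnetization. With the convention $0/0=0$, let
\[
\Phi_\ell(T)=x_\ell(T)+|\la|\,\frac{w_\ell(T)^2}{x_\ell(T)}.
\]
For $q\le4$ we have $x_\ell(T)\le\frac34$. Hence, if $|\la|\le\frac1{12}$, then \eqref{eq:xw} gives
\begin{equation}\label{eq:Phi}
x_\ell(T)\le\Phi_\ell(T)\le\tfrac43x_\ell(T)\le1 .
\end{equation}

\begin{prop}\label{prop:key}
There are universal constants $\la_0\in(0,\frac1{12}]$ and $c_0>0$ such that the following holds for $q\in\{3,4\}$ and $|\la|\le\la_0$. Let $T$ be any tree, and let $T_1,\dots,T_\gamma$ be the subtrees rooted at the children of its root. Then for all $\ell\ge0$,
\begin{equation}\label{eq:key}
\Phi_{\ell+1}(T)+c_0\,\Phi_{\ell+1}(T)^3\le\la^2\sum_{k=1}^\gamma\Phi_\ell(T_k).
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
(a) Averaging \eqref{eq:key} over the tree gives $\E\Phi_{\ell+1}+c_0\E\Phi_{\ell+1}^3\le d\la^2\,\E\Phi_\ell\le\E\Phi_\ell$. Summing over $\ell$ shows that $\E\sum_{\ell\ge1}\Phi_\ell^3\le1/c_0$. Thus $x_\ell(T)\le\Phi_\ell(T)\to0$ almost surely.

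(b) Given a cutset $\Pi$, drop the cubic term and apply \eqref{eq:key} repeatedly, starting at the root and stopping at the vertices of $\Pi$. By K\"onig's lemma only finitely many vertices are visited. For $\ell$ larger than all their depths, we obtain $\Phi_\ell(T)\le\sum_{v\in\Pi}\la^{2|v|}$, because $\Phi\le1$.
\end{proof}

Here is the idea behind Proposition~\ref{prop:key}. Reveal the subtrees $T_k$ one at a time. When $\la$ is small, the posterior of the root moves through $\Delta$ in small steps, approximately as the diffusion with generator
\[
Lf(p)=\tfrac12\tr\big(M(p)^2\,\nabla^2f(p)\big),\qquad M(p)=\diag(p)-pp^{\mathsf T}.
\]
Define
\[
V(p)=|p-\uu|^2,\qquad Q=LV=\tr M^2,\qquad Q_0=Q(\uu)=\frac{q-1}{q^2},\qquad F=Q_0-Q .
\]
Let $\alpha(t)$ and $\beta(t)$ be the means of $V$ and $F$ at time $t$ for the diffusion started at $\uu$. Then $\alpha'=Q_0-\beta$. The KS bound corresponds to the linear growth $Q_0t$, so we would like to know that $\beta>0$. The polynomial $F$ takes both signs, but it satisfies $LF\ge V/48-F$ (Lemma~\ref{lem:drift}). Therefore
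\[
(e^t\beta)'\ge e^t\alpha/48,\qquad\text{whence}\qquad \beta(t)>0\quad\text{and}\quad\alpha(t)<Q_0t\qquad(t>0).
\]
After a change of scale, the last bound is the Gaussian inequality $g_q(s)<s$ that \cite{Sly11,MSS25} verify numerically.

We never pass to the diffusion limit. Section~\ref{sec:magnetization} runs the same argument on the discrete process, and finds that the magnetization falls below its linear prediction $s$ by $cs^3$, up to an error. The error involves only third and fourth moments of the children's posteriors. An edge multiplies these by at most $|\la|^3$, while it multiplies second moments by $\la^2$, and this spare factor of $\la$ lets the correction in $\Phi$ absorb the error. The exact third-order coefficient is never needed.

Several ingredients have precedents. The operator $L$ is the familiar generator of a posterior under Gaussian observations, as in stochastic localization \cite{Eld13}. Merging subtrees one at a time appears in \cite{BCMR06}, and the faster decay of third moments is used in \cite{Sly11,MSS25,OAI26c}. In \cite{OAI26b} a cubic saving is obtained from a different auxiliary polynomial whose mean stays nonnegative. Recursions of the form \eqref{eq:key} are used in \cite{PP10} and, with a different correction to the magnetization, in \cite{OAI26c}. To our knowledge Lemma~\ref{lem:drift} and the potential $\Phi$ are new. No result of these papers is used below.

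\medskip
\noindent\textbf{Notations:} In Sections~\ref{sec:child} and~\ref{sec:magnetization}, $q\in\{3,4\}$. The letters $c,C$ denote positive universal constants that may change from line to line, and the constants in $O(\cdot)$ are universal there too. In particular they do not depend on $T$, $\ell$ or $\la$. A function on $\Delta$ is \textit{symmetric} if it is invariant under permutations of the coordinates.

\section{Estimates for a single child}\label{sec:child}

\subsection{One step of Bayes' rule}

The gradient along $\Delta$ of a smooth symmetric function $g$ vanishes at $\uu$, since its coordinates are equal and sum to zero. By Taylor's theorem,
\begin{equation}\label{eq:sym}
|g(p)-g(\uu)|\le C\|g\|_{C^2(\Delta)}V(p),\qquad p\in\Delta.
\end{equation}

Let $\eta\in\R^q$ be an exchangeable random vector with $\sum_i\eta_i=0$ and $|\eta|\le\frac12$. For a polynomial $f$ and $p\in\Delta$, define
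\begin{equation}\label{eq:A}
A_\eta f(p)=\E\bigg[Z\,f\Big(\frac{p_1(1+\eta_1)}{Z},\dots,\frac{p_q(1+\eta_q)}{Z}\Big)\bigg],\qquad Z=1+\langle p,\eta\rangle .
\end{equation}
This is the mean of $f$ after the prior $p$ is updated by an observation with likelihood ratios $1+\eta_i$.

\begin{lemma}\label{lem:step}
Let $y=x(\eta)/(q-1)$. For each symmetric polynomial $f$ there is a constant $C_f$, independent of $\eta$, such that on $\Delta$,
\[
|A_\eta f-f-yLf|\le C_f\,w(\eta).
\]
For $f=V$ we have the stronger bound $|A_\eta V-V-yQ|\le C\,w(\eta)\,V$.
\end{lemma}

\begin{proof}
Exchangeability and $\sum_i\eta_i=0$ give $\E\eta=0$, $\E\eta\eta^{\mathsf T}=y(I-\frac1q\one\one^{\mathsf T})$, and
\[
\E\eta_1^2\eta_2=-\frac{\E\eta_1^3}{q-1},\qquad \E\eta_1\eta_2\eta_3=-\frac{2\,\E\eta_1^2\eta_2}{q-2}.
\]
So every third moment of $\eta$ is $O(w(\eta))$.

Write $M=M(p)$. The quantity averaged in \eqref{eq:A} equals $Zf(p+M\eta/Z)$. It is smooth in $(p,\eta)$ on the compact set $\Delta\times\{|\eta|\le\frac12\}$, where $Z\ge\frac12$. Taylor's formula in $\eta$ with integral remainder reads
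\[
Zf(p+M\eta/Z)=Zf(p)+\langle\nabla f(p),M\eta\rangle+\tfrac12\langle M\eta,\nabla^2f(p)M\eta\rangle+\sum_{|J|=3}g_J(p)\eta^J+\sum_{|J|=4}h_J(p,\eta)\eta^J .
\]
Here $J$ runs over multi-indices, and $g_J,h_J$ are smooth functions that depend only on $f$. Since $M\one=0$, the first three terms have total mean $f(p)+yLf(p)$. Hence $R=A_\eta f-f-yLf$ is given by
\[
R(p)=\sum_{|J|=3}g_J(p)\,\E\eta^J+\sum_{|J|=4}\E\big[h_J(p,\eta)\eta^J\big],
\]
and $\|R\|_{C^2(\Delta)}\le C_f\,w(\eta)$. This proves the first bound.

For $f=V$ we have $A_\eta V(\uu)=\E|\eta|^2/q^2=yQ_0$, so $R(\uu)=0$. The function $R$ is symmetric, and the second bound follows from \eqref{eq:sym}.
\end{proof}

\subsection{The drift inequality}

The next lemma is the step that requires $q\le4$.

\begin{lemma}\label{lem:drift}
On $\Delta$ we have $LF\ge V/48-F$. Equivalently, $LQ+Q\le Q_0-V/48$.
\end{lemma}

\begin{proof}
Let $m_k=\sum_ip_i^k$. Then $(M^2)_{ii}=p_i^2(1-2p_i+m_2)$ and $(Mp)_i=p_i(p_i-m_2)$. Using $L(f^2)=2fLf+|M\nabla f|^2$, we find
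\begin{gather*}
Q=Lm_2=m_2-2m_3+m_2^2,\qquad Lm_3=3(m_3-2m_4+m_2m_3),\\
L(m_2^2)=2m_2Q+4(m_4-2m_2m_3+m_2^3).
\end{gather*}
If $q=3$, set $p_4=0$. Let $e_1=1,e_2,e_3,e_4$ be the elementary symmetric polynomials in $p_1,\dots,p_4$. Substituting Newton's identities
\[
m_2=1-2e_2,\qquad m_3=1-3e_2+3e_3,\qquad m_4=1-4e_2+2e_2^2+4e_3-4e_4,
\]
we obtain
\begin{align*}
LQ+Q&=2m_2-10m_3+4m_2^2+16m_4-18m_2m_3+6m_2^3\\
&=12e_2^2-48e_2^3+(108e_2-20)e_3-64e_4 .
\end{align*}

The three numbers $p_1p_2+p_3p_4$, $p_1p_3+p_2p_4$ and $p_1p_4+p_2p_3$ have sum $e_2$, and their pairwise products have sum $e_3-4e_4$. Hence $e_2^2\ge3(e_3-4e_4)$. Together with $e_4\ge0$, this gives
\[
LQ+Q\le12e_2^2-48e_2^3+(108e_2-20)e_3-16\max\big\{0,\;e_3-\tfrac13e_2^2\big\}.
\]
Newton's inequality $(e_2/6)^2\ge(e_1/4)(e_3/4)$ shows that $0\le e_3\le\frac49e_2^2$. For fixed $e_2$, the right side above is piecewise linear in $e_3$. It is therefore largest at $e_3=0$, $\frac13e_2^2$ or $\frac49e_2^2$, where its values are
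\[
12e_2^2-48e_2^3,\qquad \tfrac{16}3e_2^2-12e_2^3,\qquad \tfrac43e_2^2 .
\]
Over $e_2\ge0$, the first has maximum $\frac19$, at $e_2=\frac16$, and the second has maximum $\frac{1024}{6561}<\frac16$, at $e_2=\frac8{27}$. Thus
\[
LQ+Q\le\max\big\{\tfrac16,\tfrac43e_2^2\big\}.
\]
Since $Q_0\ge\frac3{16}$ and $V\le1$, we have $\frac16=\frac3{16}-\frac1{48}\le Q_0-V/48$. If $q=3$, then $e_2\le\frac13$ and $\frac43e_2^2<\frac16$. If $q=4$, then $e_2=\frac38-\frac V2$, so $\frac43e_2^2\le\frac12e_2=Q_0-V/4$.
\end{proof}

\section{Subadditivity of the corrected magnetization}\label{sec:magnetization}

In this section we prove Proposition~\ref{prop:key}. Fix $T$ and $\ell$, and abbreviate
\begin{gather*}
x=x_{\ell+1}(T),\quad w=w_{\ell+1}(T),\quad \Phi=\Phi_{\ell+1}(T),\qquad \bar x_k=x_\ell(T_k),\quad \bar w_k=w_\ell(T_k),\\
s=\la^2\sum_{k=1}^\gamma\bar x_k,\qquad r=|\la|^3\sum_{k=1}^\gamma\bar w_k .
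\end{gather*}

\subsection{Revealing the children one at a time}

\begin{lemma}\label{lem:vertex}
If $|\la|$ is below a universal constant and $s\le2$, then
\[
\text{\rm(i)}\ \ cs\le x\le Cs,\qquad\quad \text{\rm(ii)}\ \ w\le C(s^2+r),\qquad\quad \text{\rm(iii)}\ \ x\le s-cs^3+Crs .
\]
\end{lemma}

\begin{proof}
Let $O_k$ be the part of $\sig(\ell+1)$ that lies in $T_k$. Let $X^{(k)}$ be the posterior of the root of $T_k$ given $O_k$, and set $\eta^{(k)}=\la q(X^{(k)}-\uu)$. This vector is exchangeable, has coordinate sum zero, and has norm at most $\frac12$ for $|\la|\le\frac1{12}$. The observations $O_k$ are independent given $\sig_\rho$, and Bayes' rule gives
\[
\frac{\P(O_k=o\mid\sig_\rho=i)}{\P(O_k=o)}=\sum_jK(i,j)\,qX^{(k)}_j(o)=1+\eta^{(k)}_i(o).
\]
Let $P_k=\P(\sig_\rho=\cdot\mid O_1,\dots,O_k)$, so that $P_0=\uu$ and $P_\gamma$ is the posterior given $\sig(\ell+1)$. Given $O_1,\dots,O_{k-1}$, the law of $O_k$ has density $1+\langle P_{k-1},\eta^{(k)}\rangle$ with respect to its marginal law. Moreover, $P_k(i)$ is proportional to $P_{k-1}(i)(1+\eta^{(k)}_i)$. Therefore
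\begin{equation}\label{eq:chain}
\E f(P_k)=\E\big[(A_{\eta^{(k)}}f)(P_{k-1})\big].
\end{equation}

Put $y_k=x(\eta^{(k)})/(q-1)=\la^2\bar x_k/Q_0$ and $\omega_k=w(\eta^{(k)})$. Let $t_k=y_1+\dots+y_k$ and $t=t_\gamma$. By \eqref{eq:xw} and the definitions,
\begin{equation}\label{eq:sizes}
y_k\le C\la^2,\qquad y_k^2\le\omega_k\le Cy_k,\qquad \sum_k\omega_k\le Cr,\qquad t=\frac{s}{Q_0}\le11 .
\end{equation}
Let $\alpha_k=\E V(P_k)$ and $\beta_k=\E F(P_k)$, so that $\alpha_0=\beta_0=0$ and $\alpha_\gamma=x$. Applying Lemmas~\ref{lem:step} and~\ref{lem:drift} in \eqref{eq:chain} gives
\begin{align}
\alpha_k&=\alpha_{k-1}+y_k(Q_0-\beta_{k-1})+O(\omega_k\alpha_{k-1}),\label{eq:alpha}\\
\beta_k&\ge(1-y_k)\beta_{k-1}+\tfrac1{48}y_k\alpha_{k-1}-C\omega_k.\label{eq:beta}
\end{align}
We will solve these recursions using the following remark. Since $y_k\le C\la^2$ and $\sum_ky_k\le11$, for small $|\la|$ any product of factors $1+O(y_k)$, over distinct indices $k$, lies between two positive universal constants.

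(i) By \eqref{eq:sym} we have $|F|\le CV$, so $|\beta_{k-1}|\le C\alpha_{k-1}$. Then \eqref{eq:alpha} takes the form
\[
\alpha_k=(1+O(y_k))\,\alpha_{k-1}+Q_0y_k .
\]
Iterating and using the remark, we get
\begin{equation}\label{eq:linear}
ct_k\le\alpha_k\le Ct_k\qquad(0\le k\le\gamma).
\end{equation}
The case $k=\gamma$ is (i).

(ii) Let $f$ be $\sum_i(p_i-\frac1q)^3$ or $V^2$. In both cases $f(\uu)=0$ and $\nabla^2f(\uu)=0$. So $Lf(\uu)=0$, and $|Lf|\le CV$ by \eqref{eq:sym}. Lemma~\ref{lem:step} and \eqref{eq:chain} give
\[
|\E f(P_k)-\E f(P_{k-1})|\le C(y_k\alpha_{k-1}+\omega_k).
\]
Summing over $k$ and using \eqref{eq:linear} yields $|\E f(P_\gamma)|\le C(t^2+r)$, which is (ii).

(iii) Insert $\alpha_{k-1}\ge ct_{k-1}$ in \eqref{eq:beta} and iterate. By the remark,
\[
\beta_k\ge c\sum_{i<j\le k}y_iy_j-Cr .
\]
Now sum \eqref{eq:alpha} over $k$. With \eqref{eq:linear} and the last bound, we obtain
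\[
x\le Q_0t-\sum_ky_k\beta_{k-1}+Crt\le s-c\sum_{i<j<k}y_iy_jy_k+Crt .
\]
Finally, $6\sum_{i<j<k}y_iy_jy_k\ge t^3-3t\sum_ky_k^2\ge t^3-Crt$ by \eqref{eq:sizes}. As $t=s/Q_0$, this proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Let $z=\la^2\sum_k\bar w_k^2/\bar x_k$. The right side of \eqref{eq:key} is $s+|\la|z$. If $s>2$, then \eqref{eq:key} holds for any $c_0\le1$, because $\Phi\le1$. If $s=0$, then $\Phi=0$ by Lemma~\ref{lem:vertex}(i). So assume $0<s\le2$.

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\frac{r^2}{s}=\la^4\,\frac{(\sum_k\bar w_k)^2}{\sum_k\bar x_k}\le\la^2z .
\end{equation}
Apply the AM--GM inequality to the term $rs=\sqrt{s^3\cdot r^2/s}$ in Lemma~\ref{lem:vertex}(iii), and combine parts (i) and (ii) of that lemma. For some universal constants $c_1,C_1>0$ this gives
\[
x\le s-2c_1s^3+C_1\frac{r^2}s,\qquad\qquad \frac{w^2}x\le C_1\Big(s^3+\frac{r^2}s\Big).
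\]
By \eqref{eq:CS},
\[
\Phi=x+|\la|\frac{w^2}x\le s-\big(2c_1-C_1|\la|\big)s^3+2C_1\la^2z .
\]
Choose $\la_0\le\frac1{12}$ so that Lemma~\ref{lem:vertex} applies, $C_1\la_0\le c_1$ and $2C_1\la_0\le1$. Then $\Phi+c_1s^3\le s+|\la|z$. Since $\Phi\le Cs$ by \eqref{eq:Phi} and Lemma~\ref{lem:vertex}(i), inequality \eqref{eq:key} follows. \qed

\section{Comparing the block model with the broadcast process}\label{sec:graph}

In this section we prove Proposition~\ref{prop:graph}. Here $T$ is the Poisson$(d)$ Galton--Watson tree, and implicit constants may depend on $a,b,q$. By \eqref{eq:dla}, vertices of colors $i$ and $j$ are joined with probability $qdK(i,j)/n$.

Fix $\ell\ge1$. Let $B$ be the set of vertices at distance less than $\ell$ from vertex $1$, and let $G_\ell$ be the subgraph induced by those at distance at most $\ell$. Let $\FF$ be the $\sigma$-field generated by $G$ and the colors outside $B$, and put $Y=\P(\sig_1=\cdot\mid\FF)$.

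\begin{lemma}\label{lem:local}
As $n\to\infty$, we have $\P(2\in B)\to0$ and $\E|Y-\uu|^2\to\E x_\ell(T)$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, every color class has $n/q+O(n^{2/3})$ vertices. Condition on such a coloring and explore $G_\ell$ by breadth-first search. While a bounded number of vertices have been found, a vertex of color $i$ has a $\mathrm{Bin}(n/q+o(n),\,qdK(i,j)/n)$ number of new neighbors of color $j$, independently over $j$. This law tends to Poisson$(dK(i,j))$. Any further edge among the vertices found has probability $O(1/n)$. We thus recover the standard fact that the colored rooted graph $G_\ell$ converges in distribution to the broadcast process on $T$, truncated at depth $\ell$.

In particular $\P(\EE)\to1$, where $\EE$ is the event that the color classes are balanced as above and $G_\ell$ is a tree with at most $\log n$ vertices. By the symmetry between vertices, $\P(2\in B)=\E[|B|-1]/(n-1)\to0$.

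The set $B$ is determined by $G$. So for colorings $\tau$ that agree with $\sig$ outside $B$, Bayes' rule gives
\begin{equation}\label{eq:posterior}
\P(\sig=\tau\mid\FF)\ \propto\ N(\tau)\prod_{\{v,v'\}\in E(G)}K(\tau_v,\tau_{v'}),\qquad N(\tau)=\prod_{\{v,v'\}\notin E(G)}\Big(1-\frac{qdK(\tau_v,\tau_{v'})}n\Big),
\end{equation}
where both products are restricted to pairs that meet $B$. On $\EE$ there are $O(\log^2n)$ pairs inside $G_\ell$, and every other pair that meets $B$ is a non-edge. Since the rows of $K$ sum to one, we have on $\EE$, uniformly in $\tau$,
\[
\log N(\tau)=-\frac{qd}n\sum_{v\in B}\sum_{v'\in[n]}K(\tau_v,\sig_{v'})+O\Big(\frac{\log^2n}{n}\Big)=-d|B|+O(n^{-1/3}\log n).
\]
Hence deleting $N(\tau)$ from \eqref{eq:posterior} changes each conditional probability by a factor $1+o(1)$. What remains is the law of the broadcast process on the tree $G_\ell$, given its colors at depth $\ell$. So on $\EE$, the vector $Y$ is within $o(1)$ of the root posterior for that process. This posterior is a bounded function of the colored graph $G_\ell$, and the convergence in distribution above completes the proof.
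\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
On the $G$-measurable event $\{2\notin B\}$, we have $\P(\sig_1=\sig_2\mid\FF)=Y_{\sig_2}$. Jensen's inequality and Lemma~\ref{lem:local} give
\[
\delta_n:=\E\Big|\P(\sig_1=\sig_2\mid G)-\frac1q\Big|\le\E|Y-\uu|+\P(2\in B)\le\sqrt{\E x_\ell(T)}+o(1).
\]
By hypothesis and bounded convergence, $\E x_\ell(T)\to0$ as $\ell\to\infty$. Hence $\delta_n\to0$. By the symmetry between colors, $\P(\sig_1=1\mid G,\sig_2=1)=\P(\sig_1=\sig_2\mid G)$, and the other $q-1$ values of $\sig_1$ are equally likely. This proves \eqref{eq:twopoint}.

Given an estimator $\hat\sig$, let $U_j=\{v:\hat\sig_v=j\}$ and $D_{ij}=|\{v\in U_j:\sig_v=i\}|-|U_j|/q$. The sets $U_j$ are $G$-measurable, so
\[
\E\sum_{i,j}D_{ij}^2=\E\sum_j\sum_{v,v'\in U_j}\Big(\P(\sig_v=\sig_{v'}\mid G)-\frac1q\Big)\le n+n^2\delta_n=o(n^2).
\]
For every $\Gamma\in S_q$ we have $|\{v:\hat\sig_v=\Gamma(\sig_v)\}|=n/q+\sum_iD_{i,\Gamma(i)}$. The maximum over $\Gamma$ therefore differs from $n/q$ by at most $\sum_{i,j}|D_{ij}|$, whose mean is $o(n)$. This proves \eqref{eq:overlap}.
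\end{proof}

\begin{thebibliography}{BCMR06}

\bibitem[AS18]{AS18} E.~Abbe and C.~Sandon, \emph{Proof of the achievability conjectures for the general stochastic block model}, Comm. Pure Appl. Math. \textbf{71} (2018), 1334--1406.

\bibitem[BCMR06]{BCMR06} C.~Borgs, J.~Chayes, E.~Mossel and S.~Roch, \emph{The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels}, Proc. 47th FOCS, 2006.

\bibitem[DKMZ11]{DKMZ11} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a, \emph{Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications}, Phys. Rev. E \textbf{84} (2011), 066106.

\bibitem[Eld13]{Eld13} R.~Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. \textbf{23} (2013), 532--569.

\bibitem[EKPS00]{EKPS00} W.~Evans, C.~Kenyon, Y.~Peres and L.~J.~Schulman, \emph{Broadcasting on trees and the Ising model}, Ann. Appl. Probab. \textbf{10} (2000), 410--433.

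\bibitem[KS66]{KS66} H.~Kesten and B.~P.~Stigum, \emph{Additional limit theorems for indecomposable multidimensional Galton--Watson processes}, Ann. Math. Statist. \textbf{37} (1966), 1463--1481.

\bibitem[Lyo90]{Lyo90} R.~Lyons, \emph{Random walks and percolation on trees}, Ann. Probab. \textbf{18} (1990), 931--958.

\bibitem[Mas14]{Mas14} L.~Massouli\'e, \emph{Community detection thresholds and the weak Ramanujan property}, Proc. 46th STOC, 2014.

\bibitem[MNS15]{MNS15} E.~Mossel, J.~Neeman and A.~Sly, \emph{Reconstruction and estimation in the planted partition model}, Probab. Theory Related Fields \textbf{162} (2015), 431--461.

\bibitem[MNS18]{MNS18} E.~Mossel, J.~Neeman and A.~Sly, \emph{A proof of the block model threshold conjecture}, Combinatorica \textbf{38} (2018), 665--708.

\bibitem[MP03]{MP03} E.~Mossel and Y.~Peres, \emph{Information flow on trees}, Ann. Appl. Probab. \textbf{13} (2003), 817--844.

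\bibitem[MSS25]{MSS25} E.~Mossel, A.~Sly and Y.~Sohn, \emph{Exact phase transitions for stochastic block models and reconstruction on trees}, Ann. Probab. \textbf{53} (2025), 967--1018. Theorem numbers refer to arXiv:2212.03362.

\bibitem[OAI26a]{OAI26a} OpenAI, \emph{The exact reconstruction threshold for the three-state symmetric channel}, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem[OAI26b]{OAI26b} OpenAI, \emph{The reconstruction threshold for the ferromagnetic four-state Potts model}, preprint, October 2026, \url{https://github.com/openai/math}.

\bibitem[OAI26c]{OAI26c} OpenAI, \emph{A capacity criterion for four-state Potts reconstruction on trees}, preprint, October 2026, \url{https://github.com/openai/math}.

\bibitem[PP10]{PP10} R.~Pemantle and Y.~Peres, \emph{The critical Ising model on trees, concave recursions and nonlinear capacity}, Ann. Probab. \textbf{38} (2010), 184--206.

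\bibitem[RSZ19]{RSZ19} F.~Ricci-Tersenghi, G.~Semerjian and L.~Zdeborov\'a, \emph{Typology of phase transitions in Bayesian inference problems}, Phys. Rev. E \textbf{99} (2019), 042109.

\bibitem[Sly11]{Sly11} A.~Sly, \emph{Reconstruction for the Potts model}, Ann. Probab. \textbf{39} (2011), 1365--1406.

\end{thebibliography}
\end{document}
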